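# When is the random covariance estimator just the pooled estimator? A phase transition in the meta-analysis of covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random covariance model of Bilgrau et al. combines $k$ studies by drawing their covariance matrices from an inverse Wishart distribution with $\nu$ degrees of freedom. In simulations, its maximum likelihood estimator either clearly improves on pooling or is hard to tell from it. We show that the estimator has a phase transition. With $n$ samples per study, $N=kn$, and dimension $p$ proportional to $N$, the critical value of the true $\nu$ is
$$\nu_c=p-n+(N-p)^2/N.$$
Below $\nu_c$ the estimate of $\nu$ is finite. Above $\nu_c$, provided $p/N$ is less than a constant $y_k>0$, the likelihood is globally maximized by $\hat\nu=\infty$ and the pooled matrix. The constants $y_k$ tend to $1/2$, and this limit is optimal: for many studies and $p/N>1/2$, the transition occurs at another explicit value and is discontinuous. We also give a closed-form estimator of $\nu$ that is consistent on both sides of the transition.

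## 1. Introduction

Covariance matrices of gene expressions are often estimated by combining studies. Bilgrau et al. (2018) proposed the random covariance model (RCM) for this purpose and fitted it by maximum likelihood. Their simulations show a curious pattern. Under strong heterogeneity, the loss of their estimator stays within a few percent of that of the pooled estimator over a range of study sizes, and then drops well below it. We therefore ask when the two estimators differ at all.

To our knowledge this question has not been addressed. The closest work concerns the case $n=1$, the multivariate $t$ distribution. Hasannasab et al. (2021) proved that either a joint maximizer exists or all maximizing sequences escape to the Gaussian fit, without determining the probability of either event. Thompson et al. (2020) gave fitting algorithms for general $n$. The high-dimensional theory of Couillet, Pascal and Silverstein (2015) takes the weight function as given, and Ayadi, Bouchard and Pascal (2026) treat a related matrix $t$ model with known degrees of freedom. In $t$ regression, Ng et al. (2026) observed numerically that estimation of the degrees of freedom deteriorates with the dimension.

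Two classical facts suggest what to expect. Variance components are estimated as zero with positive probability (Crainiceanu and Ruppert, 2004), and many nuisance parameters bias a profile likelihood (Neyman and Scott, 1948). In the RCM these effects combine into a zero–one law, reminiscent of the one for logistic regression (Candès and Sur, 2020). The main difficulty is that the claim is global, while the profile likelihood has no closed form and can have more than one local maximum.

Section 2 states the results, Section 3 compares them with the published simulations, and Section 4 discusses their limits. The proofs are in the appendices.

## 2. Collapse of the maximum likelihood estimator

Consider $k\ge2$ independent studies, each with $n$ samples of $p$ features, where $N=kn>p$. In the RCM,
$$\Sigma_i\sim\mathcal W_p^{-1}(\Psi,\nu),\qquad i=1,\dots,k,$$
and given $\Sigma_i$, the rows of the $n\times p$ matrix $X_i$ are independent $\mathcal N_p(0,\Sigma_i)$. The value $\nu=\infty$ denotes the homogeneous model $\Sigma_1=\dots=\Sigma_k$. Put $S_i=X_i^\top X_i$ and $\hat\Sigma_{\rm pool}=N^{-1}\sum_iS_i$.

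Let $\nu_0$ be the true value of $\nu$, possibly infinite. We fix $k$ and let $n\to\infty$ with
$$p/N\to y\in(0,1),\qquad(\nu_0-p)/N\to\delta\in(0,\infty].$$
We write *whp* for "with probability tending to one". On this scale $\nu_c$ corresponds to
$$\delta_c=(1-y)^2-1/k.$$

### 2.1. The profile likelihood

The log-likelihood is
$$\ell(\Psi,\nu)=\sum_{i=1}^k\Big[\frac\nu2\log|\Psi|-\frac{\nu+n}2\log|\Psi+S_i|+\log\frac{\Gamma_p((\nu+n)/2)}{\pi^{np/2}\,\Gamma_p(\nu/2)}\Big].$$
Let $\ell_{\rm pool}$ be the log-likelihood of the homogeneous model at $\hat\Sigma_{\rm pool}$, and set
$$\Lambda(\nu)=2\big\{\sup_\Psi\ell(\Psi,\nu)-\ell_{\rm pool}\big\},\qquad\Lambda(\infty)=0.$$
The estimate $\hat\nu$ maximizes $\Lambda$ over $[p+1,\infty]$, the closure of the range in which the common covariance matrix $\Psi/(\nu-p-1)$ exists.

We say that the estimator *collapses* if $\Lambda(\nu)<0$ for all finite $\nu\ge p+1$. The maximum likelihood estimate is then exactly $\hat\Sigma_{\rm pool}$, with $\hat\nu=\infty$. We write $\hat\nu<\infty$ if $\Lambda$ takes a positive value.

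The behaviour near $\nu=\infty$ is governed by
$$T=\sum_{i=1}^k\operatorname{tr}\big\{(\hat\Sigma_{\rm pool}^{-1}S_i)^2\big\}-Np(n+p),$$
an affine function of the homogeneity statistic of Nagao (1973).

**Proposition 1 (Behaviour at the boundary).** *There is an absolute constant $C$ such that, for $\nu+n\ge4N$,*
$$\Big|\Lambda(\nu)-\frac{T-Np}{2(\nu+n)}\Big|\le\frac{CN^3p}{(\nu+n)^2}.\tag{2.1}$$
*Moreover, in probability,*
$$\frac{T}{np^2}\to\frac{\delta_c-\delta}{\delta+y(2-y)/k},\tag{2.2}$$
*where the limit is $-1$ if $\delta=\infty$. Hence $\hat\nu<\infty$ whp if $\delta<\delta_c$. If $\delta>\delta_c$, there is a constant $M$ such that whp $\Lambda(\nu)<0$ for all finite $\nu\ge MN$.*

In particular, if $y\ge1-k^{-1/2}$, pooling is a local maximum for every $\delta>0$.

### 2.2. The global maximum

**Proposition 2 (Collapse for all $k$ and $y$).** *For every $k\ge2$ and $y\in(0,1)$ there is a finite $\bar\delta$ such that the estimator collapses whp when $\delta>\bar\delta$.*

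Our main result is that, for moderate $y$, the local threshold is also the global one.

**Proposition 3 (Exact threshold).** *There are constants $y_k>0$, $k\ge2$, with $y_k\to1/2$ as $k\to\infty$, such that for $y<y_k$*
$$P(\text{collapse})\to\begin{cases}0,&\delta<\delta_c,\\1,&\delta>\delta_c.\end{cases}$$

### 2.3. Many studies

For large $k$ we can treat every $y$. In the variable $t=p/(\nu+n)$, the function $2\Lambda/(Nn)$ is then close to
$$\lambda(t;\rho)=\frac{\rho t}{1-yt}+\log(1-t),\qquad\text{with }\rho=1-y+\frac{y(1-y)^2}{\delta}.$$
Define
$$\rho_*=\inf_{0<t<1}\frac{-(1-yt)\log(1-t)}t,\qquad\delta_*=\frac{y(1-y)^2}{\rho_*-1+y}.$$

**Proposition 4 (Many studies).** *Fix $y\in(0,1)$, $\delta\ne\delta_*$ and $\varepsilon>0$. The following hold for all sufficiently large $k$.*

1. *If $\delta>\delta_*$, the estimator collapses whp.*
2. *If $\delta<\delta_*$, then $|p/\hat\nu-t_*|\le\varepsilon$ whp, where $t_*$ is the larger root of $(1-yt)^2=\rho(1-t)$. This root satisfies $0<t_*<\lim p/\nu_0$.*

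*For $y\le1/2$ we have $\delta_*=(1-y)^2$, and $t_*\to0$ as $\delta\uparrow\delta_*$. For $y>1/2$ we have $\delta_*>(1-y)^2$, and $t_*$ stays away from zero as $\delta\uparrow\delta_*$.*

Thus $\hat\nu$ overstates homogeneity even when the number of studies is large. When $y>1/2$ and $(1-y)^2<\delta<\delta_*$, pooling is a local maximum but not the global one, so the limit $1/2$ in Proposition 3 is optimal. For example, $y=3/4$ gives $(1-y)^2=0.0625$ and $\delta_*\approx0.085$. At the latter value the estimate jumps from about $1.25p$ to infinity.

### 2.4. Interpretation and inference

*Intra-study correlation.* Bilgrau et al. measure heterogeneity by $\mathrm{ICC}=1/(\nu-p)$. In the range of Proposition 3, when $\delta_c>0$, a true ICC below about $1/(N\delta_c)$ is reported as exactly zero. The data nevertheless determine it. Solving (2.2) for $\nu_0$, with $y=p/N$, gives
$$\tilde\nu=p-ny(2-y)+\frac{(N-n)(1-y)^2}{1+T/(np^2)}.$$
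By Proposition 1, $(\tilde\nu-p)/(\nu_0-p)\to1$ in probability for all $k\ge2$, all $y\in(0,1)$ and all finite $\delta$.

*Testing homogeneity.* Bilgrau et al. reject homogeneity for small $\hat\nu$ and leave its null distribution open. By Proposition 2, this distribution tends to a point mass at infinity. Ties must therefore be counted in a permutation $p$-value based on the exact maximizer.

By Proposition 3, a test that rejects only for finite $\hat\nu$ has vanishing power when $\delta>\delta_c$ and $y<y_k$. A test based on $T$ has power tending to one for every finite $\delta$, by (2.2).

## 3. Comparison with simulation experiments

Table 1 is computed from the two supplementary simulation tables of Bilgrau et al. (2018), where $k=3$. It contains all their settings with $\nu_0\le200$.

**Table 1.** Mean Kullback–Leibler loss of the EM fit divided by that of the pooled estimator. Bold entries have $\nu_0<\nu_c$.

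| $p=40$ | $n=20$ | 30 | 50 | 100 | 500 | 1000 |
|---|---|---|---|---|---|---|
| $\nu_c$ | 27 | 38 | 71 | 165 | 961 | 1961 |
| $\nu_0=50$ | 1.04 | 1.02 | **0.61** | **0.43** | **0.35** | **0.33** |
| $\nu_0=100$ | 1.05 | 1.03 | 1.01 | **0.86** | **0.75** | **0.72** |

| $p=100$ | $n=40$ | 50 | 70 | 90 | 150 | 500 | 1000 |
|---|---|---|---|---|---|---|---|
| $\nu_c$ | 63 | 67 | 88 | 117 | 222 | 907 | 1903 |
| $\nu_0=150$ | 1.01 | 1.01 | 1.00 | 0.99 | **0.69** | **0.57** | **0.52** |
| $\nu_0=200$ | 1.01 | 1.01 | 1.00 | 1.00 | **0.84** | **0.77** | **0.71** |

The threshold separates the 26 settings without exception. The ratio is at most 0.86 when $\nu_0<\nu_c$, and between 0.99 and 1.05 otherwise. In the remaining settings, where $\nu_0\ge1000$, it is always between 0.96 and 1.05. The comparison is illustrative, since these are finite samples fitted to a numerical tolerance.

## 4. Discussion

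Over a wide range of detectable heterogeneity, maximum likelihood in the RCM is no worse than pooling because it is pooling. This suggests estimating $\nu$ by $\tilde\nu$ and running the EM algorithm with that value fixed. We have not studied the risk of the resulting estimator.

Our results assume equal study sizes, and the constants $y_k$ are not explicit. For a given small $k$ and $y\ge y_k$, we show only that the transition takes place between $\delta_c$ and $\bar\delta$.

## Appendix A. Reduction of the likelihood

Throughout, $m=\nu+n\ge n+p+1$ and $d=\nu_0-p$. In finite-sample expressions $y$ means $p/N$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. A *block matrix* is a symmetric block diagonal $N\times N$ matrix with $k$ blocks of size $n$. Positive constants $c,C$ may change between lines.

### A.1. Two variational formulas

Stack the $X_i$ into an $N\times p$ matrix $X$. Both $\Lambda$ and $T$ are unchanged when $X$ is multiplied on the right by an invertible matrix. Let $U=X(X^\top X)^{-1/2}$, with row blocks $U_i$. Put $P=UU^\top$ and $s_i=NU_i^\top U_i$, so that $\sum_is_i=NI$. Then
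$$\Lambda=G(m)-k\,b(m),\qquad G(m)=\sup_\Psi f(\Psi),$$
where
$$f(\Psi)=Np-N\log|\Psi/m|-m\sum_i\log|I+\Psi^{-1}s_i|,$$
$$b(m)=np\log\frac m2-2\log\frac{\Gamma_p(m/2)}{\Gamma_p((m-n)/2)}.$$

For positive definite block matrices $W$, consider
$$Np-N\log|\Psi/m|-mN\operatorname{tr}(\Psi^{-1}U^\top WU)+m\operatorname{tr}(\log W-W+I).$$
Its partial maximizers are
$$W_i=(I+NU_i\Psi^{-1}U_i^\top)^{-1},\qquad\Psi=mU^\top WU.\tag{A.1}$$
Maximizing over $W$ gives $f(\Psi)$. Maximizing over $\Psi$ first therefore gives
$$G(m)=\sup_W\big\{m\operatorname{tr}(\log W-W+I)-N\log|U^\top WU|\big\}.\tag{A.2}$$
In particular, $G$ is convex and nonincreasing.

As in Wiesel (2012), $f$ is concave along every curve $\tau\mapsto Be^{\tau H}B^\top$ with $H$ symmetric and $B$ invertible. Indeed, for $s\succeq0$, expansion in principal minors writes $|I+e^{-\tau H}s|$ as a nonnegative combination of exponentials in $\tau$. Such curves join any two positive definite matrices, so every stationary point of $f$ is a global maximum. Any simultaneous solution of (A.1) thus attains both suprema.

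The next lemma uses the monotone fixed point argument familiar from M-estimation (Maronna, 1976).

**Lemma 1.** *For $\psi>0$ put*
$$\Delta=m\sum_is_i(\psi I+s_i)^{-1}-NI,\qquad\omega=\frac{\psi}{\psi+\max_i\|s_i\|}.$$
*If $\|\Delta\|\le N\omega/2$, then $0\le G(m)-f(\psi I)\le2p\|\Delta\|^2/(N\omega)$.*

*Proof.* The stationary points of $f$ are the fixed points of the EM map
$$\mathcal E(\Psi)=\Big\{\frac m{k\nu}\sum_i(\Psi+s_i)^{-1}\Big\}^{-1},$$
which preserves the positive semidefinite order. Let $\theta=\|\Delta\|/(N\omega)$ and $\psi_\pm=(1\pm\theta)\psi$. Then
$$m\sum_is_i(\psi_+I+s_i)^{-1}\preceq\frac{NI+\Delta}{1+\theta\omega}\preceq NI,$$
which rearranges to $\mathcal E(\psi_+I)\preceq\psi_+I$. Likewise $\mathcal E(\psi_-I)\succeq\psi_-I$.

Brouwer's theorem gives a maximizer $\psi e^H$ between $\psi_-I$ and $\psi_+I$, so $\|H\|\le2\theta$. By concavity, $f(\psi e^H)-f(\psi I)\le\operatorname{tr}(\Delta H)\le2p\theta\|\Delta\|$. ∎

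### A.2. The gamma factor

We have
$$b(m)=\sum_{j=0}^{p-1}\int_0^n\Big\{\log\frac m2-\frac{\Gamma'}{\Gamma}\Big(\frac{m-x-j}2\Big)\Big\}dx.\tag{A.3}$$
Differentiation shows that $|b'(m)|\le np$. For $w\ge1$,
$$\log(w-\tfrac12)\le\frac{\Gamma'}{\Gamma}(w)\le\log w-\frac1{2w}\le\int_0^1\log(w-z/2)\,dz.$$
With integrals over $0\le x\le n$, $0\le z\le p$, it follows that
$$-\iint\log\Big(1-\frac{x+z}m\Big)\le b(m)\le-\iint\log\Big(1-\frac{x+z+1}m\Big).\tag{A.4}$$

Let $\phi(t)=t+(1-t)\log(1-t)$, which is at least $t^2/2$. The inequality
$$1-\frac{x+z}m\le\Big(1-\frac xm\Big)\Big(1-\frac zm\Big)\Big(1-\frac{xz}{m^2}\Big)$$
gives
$$b(m)\ge b_0(m)+\frac{n^2p^2}{4m^2},\qquad b_0(m)=mp\,\phi(n/m)+mn\,\phi(p/m).\tag{A.5}$$
The factorization $1-(x+z)/m=(1-z/m)\{1-x/(m-z)\}$ gives, with $t=p/m$,
$$b(m)\ge mn\,\phi(t)-\tfrac12n^2\log(1-t).\tag{A.6}$$
If $t\le t_1<1$ and $n/p$ is small enough, the upper bound in (A.4) shows that the two sides of (A.6) differ by at most $C(t_1)(n+n^3/p)$.

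### A.3. Facts about random matrices

**(F1)** Up to right multiplication by a fixed matrix, $X$ has the law of $RZ$. Here $Z$ has independent standard normal entries, and $R$ is an independent block matrix with independent blocks $\{\Omega_i/(n+d)\}^{-1/2}$, where $\Omega_i\sim\mathcal W_n(I,n+d)$ (Dickey, 1967). If $\nu_0=\infty$, then $R=I$.

**(F2)** The square roots of the nonzero eigenvalues of a $\mathcal W_q(I,r)$ matrix lie within $\sqrt{\min(q,r)}+x$ of $\sqrt{\max(q,r)}$, except with probability $Cqe^{-cx^2}$ (Davidson and Szarek, 2001). The Bartlett decomposition extends this to noninteger $r>q$. In particular, if $\delta\ge\delta_0$ and $k\delta_0$ is large, then $\|R-I\|\le C/\sqrt{k\delta_0}$ whp.

**(F3)** When $q$ and $r$ grow proportionally, the spectrum of a $\mathcal W_q(I,r)$ matrix follows the Marchenko–Pastur law $\mu_{q,r}$, scaled to have mean $r$ and second moment $r(q+r)$ (Bai and Silverstein, 2010). For $\psi>0$, the number $\xi=q\int x(\psi+x)^{-1}d\mu_{q,r}$ is the root in $(0,\min(q,r))$ of
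$$(q-\xi)(r-\xi)=\psi\xi.$$
Integration in $\psi$ gives
$$q\int\log(1+x/\psi)\,d\mu_{q,r}=-q\log(1-\xi/q)-r\log(1-\xi/r)-\xi.$$

**(F4)** A nonnegative 1-Lipschitz function of a uniform element of $SO(N)$ differs from its root mean square by more than $x$ with probability at most $Ce^{-cNx^2}$ (Meckes, 2019, Chapter 5).

## Appendix B. Proofs

### B.1. Behaviour at the boundary

**Proof of Proposition 1.** Apply Lemma 1 with $\psi=m\ge4N$. Since $0\preceq s_i\preceq NI$, we have $\omega\ge4/5$ and
$$\|\Delta\|=\Big\|\sum_is_i^2(mI+s_i)^{-1}\Big\|\le N^2/m.$$
Expanding $f(mI)$ gives $G(m)=\sum_i\operatorname{tr}s_i^2/(2m)+O(N^3p/m^2)$. Inserting $(\Gamma'/\Gamma)(w)=\log w-1/(2w)+O(w^{-2})$ in (A.3) gives
$$kb(m)=\frac{Np(n+p+1)}{2m}+O(N^3p/m^2).$$
This proves (2.1).

For (2.2), first let $\delta<\infty$. With the notation of (F1), put
$$S(\tau)=e^\tau Z_1^\top\Omega_1^{-1}Z_1+\sum_{i\ge2}Z_i^\top\Omega_i^{-1}Z_i.$$
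Let $h_i(\tau)$ be the trace of $S(\tau)^{-1}$ times the $i$th summand, so that $\sum_ih_i=p$.

Fix $\tau$. Diagonalizing the $\Omega_i$ gives $S(\tau)=\sum_{j=1}^Nz_jz_j^\top/w_j$, with independent standard normal vectors $z_j$ that are independent of the $w_j$. By (F2), whp all $w_j$ are of order $N$. Also by (F2), $S(\tau)$ and its leave-one-out versions $S_{(j)}$ have spectra in a fixed compact subset of $(0,\infty)$ whp.

Hence $g=\operatorname{tr}S(\tau)^{-1}$ is of order $N$. Concentration of Gaussian quadratic forms and interlacing give $z_j^\top S_{(j)}^{-1}z_j=g+o_P(N)$ uniformly in $j$. By the Sherman–Morrison formula,
$$h_i=g_i\operatorname{tr}(g_iI+\Omega_i)^{-1}+o_P(N),\qquad g_1=e^\tau g,\quad g_2=\dots=g_k=g.$$
By (F3) with $\xi=n-h_i$, this means $g_i=\gamma(h_i)\{1+o_P(1)\}$, where $\gamma(h)=h(d+h)/(n-h)$ is increasing on $(0,n)$. Thus $h_1(\tau)=\bar h(\tau)+o_P(N)$, where $\bar h$ solves
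$$\gamma(\bar h)=e^\tau\gamma\Big(\frac{p-\bar h}{k-1}\Big).$$
We have $\bar h(0)=ny$ and $\bar h'(0)=(1-1/k)v$, where
$$v=\frac{\gamma(ny)}{\gamma'(ny)}=ny(1-y)-\frac{n^2y^2(1-y)^2}{d+ny(2-y)}.$$

Let $\beta_j\in[0,1]$ be the eigenvalues of $s_1/N$. Then $h_1(\tau)=\sum_je^\tau\beta_j/(1-\beta_j+e^\tau\beta_j)$, so $|h_1''|\le p$. Taking difference quotients therefore yields
$$\sum_j\beta_j(1-\beta_j)=h_1'(0)=(1-1/k)v+o_P(N).$$
Summing over the studies gives $\sum_i\operatorname{tr}s_i^2=N^2\{p-(k-1)v+o_P(N)\}$. Equivalently,
$$1+\frac T{np^2}=\frac{(N-n)(1-y)^2}{d+ny(2-y)}+o_P(1),$$
which is (2.2).

If $\delta=\infty$, then $\|R-I\|\to0$. The same argument applies with $\Omega_i$ replaced by $NI$, $\gamma(h)=Nh/(n-h)$ and $v=ny(1-y)$.

Finally, $|T|$ is of order $N^3$ when $\delta\ne\delta_c$. By (2.1), for $M$ large, whp $\Lambda$ has the sign of $T$ for all finite $m\ge MN$. ∎

### B.2. Collapse for all $k$ and $y$

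**Proof of Proposition 2.** For large $\delta$ we have $T\le-np^2/2$ whp. By (2.1), it then suffices to treat $m\le MN$, where $M$ depends only on $k$ and $y$.

First let $X=Z$. Let $\Pi$ be the law of a block matrix with independent $\mathcal W_n(I/m,m-p)$ blocks, and put
$$L_m=\int|V|^{p/2}\,|U^\top VU|^{-N/2}\,d\Pi(V).$$
For each $V$, the integrand is a probability density with respect to the uniform law of $U$ (Chikuse, 1990). Thus $EL_m=1$.

Fix $U$ and a positive definite block matrix $W$. Let $\Pi_W$ have independent $\mathcal W_n(W_i/m,m)$ blocks. The Wishart densities and the identity $\Gamma_n(a)\Gamma_p(a-n/2)=\Gamma_p(a)\Gamma_n(a-p/2)$ give
$$|V|^{p/2}\frac{d\Pi}{d\Pi_W}(V)=|W|^{m/2}\exp\Big\{-\frac m2\operatorname{tr}(V-W^{-1}V)-\frac k2b(m)\Big\}.$$
By Jensen's inequality under $\Pi_W$,
$$2\log L_m\ge m\operatorname{tr}(\log W-W+I)-N\log|U^\top WU|-kb(m)-NE\log|Y|.$$
Here $Y=Q^\top V'Q$, where $V'\sim\Pi_I$ and $Q=W^{1/2}U(U^\top WU)^{-1/2}$.

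We have $EY=I$. The Wishart variance formula and $\sum_iQ_i^\top Q_i=I$ give
$$E\|Y-I\|_F^2\ge\frac1m\sum_i(\operatorname{tr}Q_i^\top Q_i)^2\ge\frac{p^2}{km}.$$
Since $\|Y\|\le\|V'\|$, (F2) shows that the event $\|Y\|>C$ contributes an amount exponentially small in $m$ to this expectation. On $(0,C]$ we have $x-1-\log x\ge c(x-1)^2$. Hence, uniformly in $W$,
$$-E\log|Y|=E\operatorname{tr}(Y-I-\log Y)\ge\frac{cp^2}{km}.$$
Taking the supremum over $W$ and using (A.2), we obtain
$$\Lambda\le2\log L_m-c\,np^2/m.$$

By Markov's inequality, whp $L_m\le N^3$ at all points of a grid of spacing $1/N$ in $[n+p+1,MN]$. Since $G$ is nonincreasing and $|b'|\le np$, whp $\Lambda\le-c'N^2$ on the whole interval, with $c'=c'(k,y)>0$.

Now let $X=RZ$ and $\zeta=\|\log R^2\|$, so that $e^{-\zeta}Z_i^\top Z_i\preceq S_i\preceq e^\zeta Z_i^\top Z_i$. Both $2\sup_\Psi\ell$ and $2\ell_{\rm pool}$ decrease in each $S_i$, and both drop by $Np\zeta$ when all $S_i$ are multiplied by $e^\zeta$. Replacing $Z$ by $X$ therefore changes $\Lambda$ by at most $2Np\zeta$. By (F2), this is less than $c'N^2$ whp once $\delta$ is large enough. ∎

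### B.3. The exact threshold

We deduce Propositions 3 and 4 from Lemmas 2, 3 and 4 below. These treat small, intermediate and large values of $ky=\lim p/n$.

**Proof of Proposition 3.** Proposition 1 covers $\delta<\delta_c$. Let $\delta>\delta_c$, so that $T<0$ whp. Lemma 2 gives collapse for $y\le a/k$, whatever the value of $k$. It remains to show that, for each $y_1<1/2$ and all large $k$, collapse holds for every $y\le y_1$.

For such $y$ and $k\ge8$ we have $\delta\ge1/8$. In Lemma 4, $T<0$ gives $\hat\rho<1$, and hence
$$\lambda(t;\hat\rho)\le\lambda(t;1)=\sum_{j\ge2}\big(y^{j-1}-1/j\big)t^j\le-(1/2-y)t^2.$$
Taking $\varepsilon<1/2-y_1$ gives collapse for $ky\ge A$, with $A=A(y_1)$. We may assume $A\ge1/a$. Lemma 3 covers the remaining values of $ky$ when $k$ is large. ∎

**Proof of Proposition 4.** By (2.2), the quantity $\hat\rho$ of Lemma 4 has a limit in probability, and this limit tends to $\rho$ as $k\to\infty$. Note that $1-y<\rho_*\le1$, and that $\delta>\delta_*$ is equivalent to $\rho<\rho_*$. In that case $\lambda(t;\hat\rho)\le-(\rho_*-\hat\rho)t$, and Lemma 4 gives collapse.

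If $\rho>\rho_*$, then $\lambda(\cdot;\rho)$ takes a positive value. Its derivative has the sign of the concave quadratic
$$q(t)=\rho(1-t)-(1-yt)^2,$$
which is negative for $t\ge1$. The larger root $t_*$ thus lies in $(0,1)$ and is the unique maximizer.

Apply Lemma 4 with $t_1>t_*$. The function $G$ is finite and convex for $m>p$ by Step 2 of its proof, so $\Lambda$ attains its maximum. Every maximizer has $p/(\hat\nu+n)$ as close to $t_*$ as we wish when $k$ is large. The same holds for $p/\hat\nu$, because $n/p\to1/(ky)$.

Let $t_0=\lim p/\nu_0=y/(y+\delta)$. For $t_0\le t<1$,
$$\rho=(1-y)\frac{1-yt_0}{1-t_0}\le(1-y)\frac{1-yt}{1-t}<\frac{(1-yt)^2}{1-t},$$
so $t_*<t_0$. Finally,
$$\frac{-(1-yt)\log(1-t)}t=1+\sum_{j\ge1}\Big(\frac1{j+1}-\frac yj\Big)t^j.$$
If $y\le1/2$, this gives $\rho_*=1$, and the larger root of $q$ at $\rho=1$ is zero. If $y>1/2$, it gives $\rho_*<1$. Then $q$ is negative on a fixed neighbourhood of zero for all $\rho$ near $\rho_*$. ∎

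In Lemmas 2 and 3 we have $T<0$ whp. By (A.5), it suffices to prove that whp
$$G(m)\le kb_0(m)+\frac{Nnp^2}{8m^2}\qquad\text{for all }m.\tag{B.1}$$

**Lemma 2.** *There is an absolute constant $a>0$ such that the estimator collapses whp if $ky\le a$ and $\delta>\delta_c$.*

*Proof.* For small $a$, the hypotheses give $\nu_0\ge n/2$ eventually. By invariance we may take $E\Sigma_i^{-1}=I$. Apply (F2) to $\Sigma_i^{-1}$, and then to $S_i$ given $\Sigma_i$. This shows that $\|S_i/n-I\|\le C\sqrt{p/n}$ whp, with $C$ absolute. The matrices $D_i=s_i-nI$ therefore satisfy
$$\|D_i\|\le C\sqrt{np},\qquad\sum_iD_i=0,\qquad\sum_i\operatorname{tr}D_i^2=T+Np^2\le Np^2.$$

Take $\psi=m-n$ in Lemma 1. Then $\omega\ge\psi/(2m)$ and
$$\Delta=-\frac\psi m\sum_iD_i^2(mI+D_i)^{-1},\qquad\|\Delta\|\le\frac{C\psi Np}{m^2}.$$
The lemma applies for small $a$ and gives $G(m)\le f(\psi I)+CNp^3/m^2$. Also,
$$\begin{aligned}f(\psi I)&=kmp\,\phi(n/m)-m\sum_i\log|I+D_i/m|\\&\le kmp\,\phi(n/m)+\frac{Np^2}{2m}+C\sqrt{p/n}\,\frac{Nnp^2}{m^2}.\end{aligned}$$
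Since $Np^2/(2m)\le kmn\,\phi(p/m)$, (B.1) follows for small $a$. ∎

**Lemma 3.** *For each $A>1$ there is a $k_0$ such that the estimator collapses whp if $k\ge k_0$, $1/A\le ky\le A$ and $\delta>\delta_c$.*

*Proof.* Constants may depend on $A$ but not on $k$. For large $k$ we have $\delta\ge1/2$. By (F1) and (F2), whp
$$\|Z_i\|^2\le Cp,\qquad\|s_i-Z_i^\top Z_i\|\le Cp/\sqrt k.$$
Let $\mu=\mu_{p,n}$ and fix $\varepsilon>0$. We claim that, for large $k$, whp
$$\Big\|\frac1k\sum_ig(s_i)-\Big(\int g\,d\mu\Big)I\Big\|\le\varepsilon p\operatorname{Lip}(g)\tag{B.2}$$
simultaneously for all Lipschitz functions $g$ on $[0,Cp]$.

By compactness and polynomial approximation, it suffices to treat finitely many powers $(x/p)^l$. For these we may replace $s_i$ by $Z_i^\top Z_i$. For a unit vector $e$, rotation invariance shows that $k^{-1}\sum_ie^\top(Z_i^\top Z_i/p)^le$ has mean $\int(x/p)^ld\mu+o(1)$. As a function of $Z$, it is $C_l/\sqrt{kp}$-Lipschitz on the convex set where $\max_i\|Z_i\|^2\le Cp$. Apply Gaussian concentration to a Lipschitz extension, and take a union bound over a $1/4$-net of at most $9^p$ unit vectors. This bounds the error in operator norm by $C_l/\sqrt k$ and proves the claim.

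Take $\psi=(m-n)(m-p)/m$. Then $\psi\ge cm$, $\omega\ge c$, and the root in (F3) is $\xi=np/m$. Hence
$$m\int\frac x{\psi+x}\,d\mu=n,\qquad np-np\log\frac\psi m-mp\int\log\Big(1+\frac x\psi\Big)d\mu=b_0(m).$$

The left side of (B.2) vanishes for linear $g$. Apply (B.2) to $x/(\psi+x)-x/\psi$, whose Lipschitz constant is at most $Cp/m^2$. This gives $\|\Delta\|\le C\varepsilon kp^2/m$. For small $\varepsilon$, Lemma 1 then gives
$$G(m)\le f(\psi I)+C\varepsilon^2kp^4/m^2.$$
Next apply (B.2) to $\log(1+x/\psi)-x/\psi+x^2/(2\psi^2)$, whose Lipschitz constant is at most $Cp^2/m^3$. Since $\sum_i\operatorname{tr}s_i^2-kp\int x^2d\mu=T$,
$$f(\psi I)\le kb_0(m)+\frac{mT}{2\psi^2}+\frac{C\varepsilon kp^4}{m^2}.$$
As $T<0$ and $kp^4\le CNnp^2$, (B.1) follows for small $\varepsilon$. ∎

**Lemma 4.** *Fix $y_1<1$ and $\delta_0>0$. For every $t_1<1$ close enough to $1$ and every $\varepsilon>0$, there is an $A$ with the following property. Suppose $y\le y_1$, $\delta\ge\delta_0$ and $ky\ge A$. Put $t=p/m$ and $\hat\rho=1+T/(Nnp)$. Then whp $\Lambda<0$ whenever $t>t_1$, and*
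$$\lambda(t;\hat\rho)-\varepsilon\le\frac{2\Lambda}{Nn}\le\lambda(t;\hat\rho)+\varepsilon t^2\qquad\text{for all }0<t\le t_1.$$

*Proof.* Put $\eta=\sqrt{n/p}$, which is small when $A$ is large. Let $u$ be the block matrix with blocks $NU_iU_i^\top-pI$. Then $\operatorname{tr}u=0$ and $\|u\|_F^2=\hat\rho Nnp$.

For a block matrix $H$, let $H^\circ$ be its traceless part, and define
$$\mathcal D(H)=\|(I-P)HP\|_F^2=\operatorname{tr}(PH^2)-\|U^\top HU\|_F^2=\tfrac12\sum_{a,b}P_{ab}^2(h_a-h_b)^2.$$
The last sum is taken in an eigenbasis of $H$, with eigenvalues $h_a$.

**Step 1: uniform estimates for $P$.** We show that, for any $\varepsilon'>0$ and $A$ large enough, whp
$$\|u\|\le C\eta p,\qquad\big|\mathcal D(H)-y(1-y)\|H^\circ\|_F^2\big|\le\varepsilon'y\operatorname{rank}(H)\|H\|^2\tag{B.3}$$
for all block matrices $H$. Here $C$ depends only on $\delta_0$.

First let $X=Z$, so that $P$ is a uniformly rotated projection. For a unit vector $x$, (F4) gives $|\|Px\|-\sqrt y|\le C\eta\sqrt y$ except with probability $Ce^{-3n}$. A $1/4$-net in each block gives the first bound. It implies $\operatorname{tr}(PH^2)\le2y\|H\|_F^2$. Thus the seminorms $\mathcal D(H)^{1/2}$ and $\sqrt{y(1-y)}\,\|H^\circ\|_F$ are both at most $\sqrt{2y}\,\|H\|_F$.

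Fix $H$ of rank at most $r$ with $\|H\|\le1$. The second moments of the entries of $P$ give
$$E\mathcal D(H)=\frac{p(N-p)}{(N-1)(N+2)}\|H^\circ\|_F^2.$$
Also, $\mathcal D(H)^{1/2}$ is 2-Lipschitz in the rotation. By (F4), the two seminorms differ by at most $\theta\sqrt{yr}$, except with probability $Ce^{-c\theta^2pr}$.

Each such $H$ is a product $B_1B_2^\top$ of $N\times r$ contractions whose $j$th columns are supported in one common block. There are $k^r$ choices of blocks. Hence these $H$ have a Frobenius $\theta\sqrt r$-net of size at most $k^r(C/\theta)^{2nr}$. If $p/n$ is large in terms of $\theta$, the union bound over the nets and over $r\ge1$ tends to zero. Taking $\theta$ small proves (B.3) for $X=Z$.

In general, let $U_0$ be the matrix $U$ built from $Z$. Up to a right rotation, $U=RU_0B$ with $B=(U_0^\top R^2U_0)^{-1/2}$. By (F2), $\|R-I\|+\|B-I\|\le C/\sqrt k\le C\eta$. Each $U_iU_i^\top$ therefore changes by at most $C\eta y$ in norm. Since $\|U_0^\top KU_0\|_F\le\sqrt{2y}\,\|K\|_F$ for block matrices $K$, the value $\mathcal D(H)$ changes by at most $C\eta y\|H\|_F^2$. This proves (B.3).

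**Step 2: large $t$.** Substitute $W=(1-t)e^H$ in (A.2), and put $\Phi(H)=\log|U^\top e^HU|$. Then $G(m)=Nm\,\phi(t)+\sup_HJ(H)$, where
$$J(H)=p\operatorname{tr}H-N\Phi(H)-(m-p)\operatorname{tr}(e^H-I-H).$$
By (A.6),
$$\Lambda\le\sup_HJ(H)+\tfrac12Nn\log(1-t).\tag{B.4}$$
We prove that, for all block matrices $H$,
$$p\operatorname{tr}H-N\Phi(H)\le C_1Nn,\tag{B.5}$$
with $C_1$ depending only on $y_1$ and $\delta_0$. This gives $\Lambda<0$ for $t>1-e^{-2C_1}$.

The use of expansion and Cheeger's inequality for such bounds follows Kwok, Lau and Ramachandran (2019) and Franks and Moitra (2020). We cut $H$ into bounded layers, which avoids a logarithmic loss in the dimension.

Let $K$ be a block matrix with $0\preceq K\preceq I$, rank at most $N/2$ and eigenvalues $\kappa_a$. For $x>0$, let $E_x$ be the spectral projection of $K^2$ on $(x,\infty)$. By (B.3) with $\varepsilon'$ small, $\mathcal D(E_x)\ge cy\operatorname{rank}(E_x)$. Integration in $x$ and the Cauchy–Schwarz inequality give
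$$cy\|K\|_F^2\le\tfrac12\sum_{a,b}P_{ab}^2|\kappa_a^2-\kappa_b^2|\le\{2\mathcal D(K)\operatorname{tr}(PK^2)\}^{1/2}.$$
Hence $\mathcal D(K)\ge cy\|K\|_F^2$.

Let $P_\tau$ be the projection onto the range of $e^{\tau K/2}U$. For $|\tau|\le1$,
$$\begin{aligned}\frac{d^2}{d\tau^2}\Phi(\tau K)&=\|(I-P_\tau)KP_\tau\|_F^2\\&=\min_B\big\|e^{\tau K/2}(KU-UB)(U^\top e^{\tau K}U)^{-1/2}\big\|_F^2\ge e^{-1}\mathcal D(K).\end{aligned}$$
The first derivative at zero is $\operatorname{tr}(PK)$. For some $c_1>0$ and either sign, it follows that
$$p\operatorname{tr}(\pm K)-N\Phi(\pm K)\le\|u\|\operatorname{tr}K-c_1p\|K\|_F^2.\tag{B.6}$$

If $H'$ and $H''$ are nondecreasing functions of the same matrix, then
$$\Phi(H'+H'')\ge\Phi(H')+\Phi(H'').\tag{B.7}$$
Indeed, the mixed derivative of $\Phi(\alpha H'+\beta H'')$ equals
$$\tfrac12\sum_{a,b}\tilde P_{ab}^2(h_a'-h_b')(h_a''-h_b'')\ge0,$$
where $\tilde P$ projects onto the range of $e^{(\alpha H'+\beta H'')/2}U$.

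The left side of (B.5) is unchanged by adding a multiple of $I$ to $H$, so assume that zero is a median eigenvalue. Put
$$K_j^\pm=\min\{(\pm H-j)_+,1\},\qquad j=0,1,\dots$$
Each layer has rank at most $N/2$, and $H=\sum_jK_j^+-\sum_jK_j^-$ is a finite sum of nondecreasing functions of $H$. By (B.7), we may bound the left side of (B.5) by summing (B.6) over the layers.

We have $\operatorname{tr}K_{j+1}^\pm\le\|K_j^\pm\|_F^2$ and $\operatorname{tr}K_0^\pm\le\sqrt N\|K_0^\pm\|_F$. For large $A$, also $\|u\|\le c_1p/2$. The layers of each sign thus contribute at most
$$\|u\|\sqrt N\,\|K_0^\pm\|_F-\tfrac12c_1p\|K_0^\pm\|_F^2\le\frac{N\|u\|^2}{2c_1p}\le CNn.$$
This proves (B.5).

**Step 3: $t\le t_1$.** Constants may now depend on $t_1$. Composing the two updates in (A.1) gives an order-preserving map of $W$, which sends $wI$ to $w\{(w+t)I+u/m\}^{-1}$. It therefore preserves the order interval between the matrices $(1-t\pm\|u\|/m)I$, which are positive definite for large $A$. By Brouwer's theorem and Section A.1, $J$ has a global maximizer with $\|H\|\le C\eta t$.

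The third derivative of $\tau\mapsto\Phi(\tau H)$ is
$$\operatorname{tr}\{P_\tau H^3-3P_\tau HP_\tau H^2+2(P_\tau H)^3\},$$
where $P_\tau$ is now built from $H$. It is at most $6p\|H\|^3$ in absolute value. On the ball $\|H\|\le C\eta t$, Taylor's formula and (B.3) therefore give
$$J(H)=-\operatorname{tr}(uH)-\frac{p(1-y)}2\|H^\circ\|_F^2-\frac{m-p}2\|H\|_F^2+O\big((\eta+\varepsilon')Nnt^2\big).$$
Since $\operatorname{tr}u=0$, the quadratic expression is maximized at $H=-u/(m-py)$, which lies in this ball. Its maximum is
$$\frac{\|u\|_F^2}{2(m-py)}=\frac{Nn}2\cdot\frac{\hat\rho\,t}{1-yt}.$$
Take $\varepsilon'$ small and then $A$ large. Inequality (B.4) gives the stated upper bound. By the remark after (A.6), the two sides of (B.4) differ by at most $CNn(\eta^2+1/n)$, which gives the lower bound. ∎
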